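# Symmetric Neural Networks with Smooth Local Functions Are Turing Universal under Sequential Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network with symmetric connections has an energy that decreases along the sequential iteration. One would like to use it to predict which fixed point is reached, and when. We show that this is impossible. For every nondecreasing local function of class $C^4$ that is not affine, a single finite symmetric network, with no self-connections and no external clock, simulates a universal machine from open sets of initial states. For the standard sigmoid the weights are rational, the limit of a trajectory cannot be computed even to a fixed accuracy, and the transient length has no computable bound. Universality persists when the energy is strictly convex, if the answer is read from the sign of one element. The proof shows that the direction in which a trajectory approaches a fixed point can follow any trigonometric polynomial flow on a torus.

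## 1. Introduction

Since Hopfield [8], the output of a symmetric network has been understood to be the fixed point at which it settles. Fogelman Soulié, Mejia, Goles, and Martinez [6] gave Lyapunov functions for such networks when time is discrete and the states are continuous. Their purpose was to justify iterating a sigmoidal network until it stabilizes, and to estimate how long this takes. They bounded the parallel transient when the drops in energy are bounded away from zero, and remarked that the sequential iteration could be treated similarly.

With a continuous sigmoid the drops can be arbitrarily small, so the underlying question remains: does the energy make the network predictable? Without symmetry, sigmoidal networks are Turing universal [11]. With symmetry, the known simulations use either networks that grow with the input [15,18] or piecewise linear elements driven by an external clock [19]. A symmetric sigmoidal network seems to lack both ingredients of these simulations. It cannot sustain an oscillation, since its trajectories converge, and none of its elements is ever exactly switched off.

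We prove that it is universal nevertheless. Given a recursively enumerable set $S$, we construct a symmetric network, a fixed point $s^*$, and for each integer $\nu\ge0$ an explicit ball of initial states. If $\nu\notin S$, all sequential trajectories from this ball converge to $s^*$. If $\nu\in S$, they all end up outside a fixed neighborhood of $s^*$. This holds for every smooth nondecreasing local function other than the affine ones, and for the truncated sigmoids of [6]. To our knowledge, no universality result was available for a finite symmetric network with a smooth local function, with or without a clock.

The mechanism is as follows. Near a degenerate fixed point, the slow variables obey approximately $M\dot x=-\nabla P(x)$, where $P$ is a quartic form. The order of the updates gives $M$ an antisymmetric part. We show that $M$ and $P$ can be prescribed, and that they can be chosen so that $x/|x|$ follows a given flow while $|x|$ tends to zero. The computation is carried by this direction.

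Section 2 contains definitions and earlier results. Section 3 simulates a machine by a flow on a torus, section 4 obtains this flow from a quartic energy, and section 5 realizes the energy by a network. The theorems are stated and proved in section 6.

## 2. Definitions

### 2.1 Networks and their dynamics

A *symmetric network* has $n$ elements, a symmetric connection matrix $W$ with zero diagonal, thresholds $b_i$, and one continuous nondecreasing local function $f:\mathbb R\to\mathbb R$. One *sweep* of the sequential iteration is

$$s_i(t+1)=f\Big(\sum_{k<i}w_{ik}s_k(t+1)+\sum_{k>i}w_{ik}s_k(t)-b_i\Big),\qquad i=1,\dots,n. \tag{2.1}$$

### 2.2 Lyapunov function

Let $F$ be a primitive of $f$ and $F^*(s)=\sup_A(As-F(A))$. Up to a constant, the Lyapunov function of [6, theorem 4] is

$$V(s)=-\tfrac12\sum_{i,k}w_{ik}s_is_k+\sum_ib_is_i+\sum_iF^*(s_i). \tag{2.2}$$

The only minimizer of $F^*(s)-As$ is $s=f(A)$. Each update thus minimizes $V$ in one coordinate, and $V$, where finite, strictly decreases in every sweep that changes the state.

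### 2.3 Local functions

We call $f$ *admissible* if, on some open interval, it is $C^4$ with $f'>0$, and its inverse $g$ there satisfies $g'''(c)>0$ at some point $c$. Moving $c$ slightly, we may assume that

$$\alpha=\frac{g''(c)}{2g'(c)}\ne0,\qquad \beta=\frac{g'''(c)}{6g'(c)}>0. \tag{2.3}$$

For $f=\tanh$ and $c=1/2$ we have $g'(c)=4/3$, $\alpha=2/3$, and $\beta=28/27$. The sigmoids of [6] are rescalings of $\tanh$, for which $g'''>0$ everywhere, so they remain admissible after truncation.

**Lemma 1.** *Every nondecreasing $f\in C^4(\mathbb R)$ that is not affine is admissible.*

**Proof.** Let $J$ be a component of $\{f'>0\}$ and $g$ the inverse of $f$ on $f(J)$. Suppose $g'''\le0$, so that $g'$ is positive and concave. If $f(J)=\mathbb R$, then $g'$ is constant and $f$ is affine. Otherwise $f(J)$ has a finite endpoint, near which $g'$ is bounded. Then $g$ has a finite limit there. This limit is an endpoint of $J$, so $f'$ vanishes at it, and $g'=1/(f'\circ g)$ is unbounded, a contradiction. ∎

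### 2.4 Counter machines

A machine with $p$ counters has configurations $a=(a_0,a_1,\dots,a_p)\in\mathbb N^{p+1}$, where $a_0$ is one of finitely many control states. A step adds to $a$ a vector $\Delta$ that depends only on $a_0$ and on which counters are zero. It changes each counter by at most 1, and $\Delta=0$ in the halting state. On input $\nu$ the machine starts from $(0,\nu,0,\dots,0)$. Every recursively enumerable set is the set of inputs on which some counter machine halts [14].

### 2.5 Earlier results

**Discrete state.** For symmetric threshold networks the energy bounds the transient [5]. Families of such networks of polynomial size simulate polynomial space [15]. A single one is a finite automaton.

**Continuous state, discrete time.** Lyapunov functions appear in [6,13], and Koiran [12] proved convergence of trajectories under mild hypotheses. Asymmetric networks are universal with the saturated linear function [17] and with the standard sigmoid [11]. The closest result to ours is that of Šíma, Orponen, and Antti-Poika [19]: symmetric saturated linear networks, updated in parallel, are universal when supplied with an external clock.

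**Continuous time.** Universal flows are known among polynomial differential equations [7], polynomial fields on spheres [3], and frictionless potential wells [20] (see [9] for homogeneous wells). There is also a universal gradient flow in the plane [4], but its computations escape to infinity and its potential is not given by a finite formula. We borrow several devices from this literature and indicate them where they occur.

## 3. Counter machines on a torus

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and use the maximum norm on $\mathbb T^m$. Fix a vector field $Y$ on $\mathbb T^m$ and a rate $\Lambda\ge1$. A *$\delta$-orbit from $\theta^0$* is a Lipschitz curve $\theta(\sigma)$, defined on an interval starting at $0$, such that

$$|\theta(0)-\theta^0|\le\delta,\qquad |\theta'(\sigma)-Y(\theta(\sigma))|\le\delta e^{-\Lambda\sigma}\quad\text{a.e.} \tag{3.1}$$

The next lemma uses the two alternating registers of Branicky [2], with error correction as in [7]. As in [11], large counter values are represented by exponentially small quantities.

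**Lemma 2.** *For every counter machine there are a trigonometric polynomial field $Y$ on some $\mathbb T^m$ with $Y_1=1$, a trigonometric polynomial $\chi$ of degree one, both with rational coefficients, constants $\Lambda,\delta_1>0$, and explicit points $\theta^\nu$ such that every $\delta_1e^{-\nu}$-orbit from $\theta^\nu$ has the following properties.*

1. *If the machine does not halt on $\nu$, then $\chi(\theta(\sigma))\ge1/4$ for all $\sigma$.*
2. *If it halts and the orbit is defined on $[0,\infty)$, then $\chi(\theta(\sigma))\le-1/4$ for all large $\sigma$.*

**Proof.** Number the nonhalting states $0,\dots,Q$. Give the halting state a number $Q'$ so large that $\lambda=\pi/(2Q')$ satisfies $\lambda(2Q+1)\le1/2$. Read states modulo $4Q'$, with $\Delta=0$ for unused residues.

The coordinates are a phase $\theta_1$, two registers $y,\hat y\in\mathbb T^{p+1}$, and $\psi\in\mathbb T^p$. When $y$ is within $\lambda/4$ of $\lambda\mathbb Z^{p+1}$, let $[y]$ be the nearest lattice point. We read counter $i$ as zero if $\cos\psi_i\le\tanh(3\lambda/8)$, and as nonzero if $\cos\psi_i\ge\tanh(5\lambda/8)$. On the closed sets where these readings exist, put, componentwise,

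$$U=\sin([\hat y]-y),\qquad \hat U=\sin([y]+\lambda\Delta-\hat y),$$

where $\Delta$ is computed from the state $[y]_0/\lambda$ and from $\psi$. By Tietze's theorem, $U$ and $\hat U$ extend continuously to the torus with components in $[-1,1]$.

Choose $K$ with $2e^{-2K/3}\le\lambda/32$, and let $\varepsilon_0=\lambda/(64\pi)$. Let $Y^y$ and $Y^{\hat y}$ be rational trigonometric polynomials that are uniformly within $\varepsilon_0$ of

$$K\max(-\sin\theta_1,0)\,U\qquad\text{and}\qquad K\max(\sin\theta_1,0)\,\hat U,$$

respectively. The other components are exactly

$$Y_1=1,\qquad Y^{\psi_i}=-Y^{y_i}\sin\psi_i. \tag{3.2}$$

Put $\chi=\cos y_0-1/2$ and $\Lambda=K+2$. Let $a(j)$ be the configuration after $j$ steps on input $\nu$. The point $\theta^\nu$ is

$$\theta_1=0,\qquad y=\hat y=\lambda a(0),\qquad \psi_i=\arccos(\tanh y_i). \tag{3.3}$$

Consider a $\delta$-orbit from $\theta^\nu$, with $\delta=\delta_1e^{-\nu}$ and $\delta_1$ small, and lift it to $\mathbb R^m$.

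*The zero tests.* Let $\zeta_i=\operatorname{artanh}(\cos\psi_i)$, so that $d\zeta_i/d\psi_i=-1/\sin\psi_i=-\cosh\zeta_i$. We claim that

$$|\zeta_i-y_i|\le\lambda/8 \tag{3.4}$$

at all times. Initially the difference is at most $2\delta e^{\nu+1}$. Since $|y_i'|\le K+1$, we have $\cosh\zeta_i\le e^{\nu+1+(K+1)\sigma}$ as long as (3.4) holds. Then (3.1) and (3.2) give $|\zeta_i'-y_i'|\le2\delta e^{\nu+1-\sigma}$. The difference thus never exceeds $4e\delta_1<\lambda/8$, which proves the claim.

*The steps.* We have $|\theta_1-\sigma|\le2\delta$. Hence, up to errors of at most $2\varepsilon_0$,

$$y'=K\max(-\sin\sigma,0)\,U,\qquad \hat y'=K\max(\sin\sigma,0)\,\hat U.$$

Over half a period the errors add up to at most $\lambda/32$. Suppose that at time $2\pi j$ both registers are within $\lambda/8$ of $\lambda a(j)$. During the next half period $y$ stays within $\lambda/4$ of that point, so by (3.4) the counters are read correctly. Each component $w$ of $\hat y-\lambda a(j+1)$ starts with $|w|\le\pi/2+\lambda/4$ and obeys $w'=-K\sin\sigma\sin w$ up to the error. Since $\sin|w|\ge|w|/3$ for $|w|\le2$, the quantity $|w|$ never exceeds its initial value by more than $\lambda/32$, and it ends below

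$$2e^{-2K/3}+\lambda/32\le\lambda/16.$$

In the second half period the same argument brings $y$ within $\lambda/16$ of $\lambda a(j+1)$, while $\hat y$ moves by at most $\lambda/32$. This completes the induction on $j$.

If the machine never halts, these estimates give $|y_0|\le\lambda(2Q+1)\le1/2$ at all times. If it halts, then eventually $|y_0-\pi/2|\le\lambda/4\le1/8$. Both assertions follow. ∎

## 4. Quartic energies

Let $Y$ be any trigonometric polynomial field on $\mathbb T^m$ with $Y_1=1$, of degree at most $d$ in each variable. Following Torres de Lizaur [21], we embed the torus by its Fourier modes. Put $D=4d+2$ and $\mathcal I=\{-D,\dots,D\}^m$. Let $E$ be the real space of complex families $(x_k)_{k\in\mathcal I}$ with $x_{-k}=\bar x_k$, and put

$$\langle x,x'\rangle=\frac1{|\mathcal I|}\sum_kx_k\bar x'_k,\qquad z(\theta)=(e^{ik\cdot\theta})_{k\in\mathcal I}.$$

The map $z$ embeds $\mathbb T^m$ in the unit sphere, and its image spans $E$. For a trigonometric polynomial $\varphi$ with frequencies in $\mathcal I$, let $x[\varphi]$ be the linear form equal to $\varphi(\theta)$ at $x=z(\theta)$. Matrices and rationality refer to the coordinates given by real and imaginary parts. We shall use

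$$\Phi_{kl}(x)=x_{k+l}x_0-x_kx_l\quad(k,l,k+l\in\mathcal I),\qquad \Psi=\sum_{k,l}|\Phi_{kl}|^2.$$

These vanish on the image of $z$.

As in Tao's work on potential wells [20], we prescribe the force along the embedded manifold and then extend it to a potential. Here the system is dissipative and the potential has to be a quartic form.

**Lemma 3.** *Let $\mu>0$. For small $\varepsilon>0$ there are a bilinear form and a quartic form*

$$M=\langle\cdot,\cdot\rangle+O(\varepsilon),\qquad P=\tfrac14|x|^4+\mu\Psi+O(\varepsilon)$$

*such that the cubic field $X$ defined by $M(\cdot,X(x))=-dP(x)$ satisfies*

$$X(z(\theta))=\varepsilon\,dz(\theta)Y(\theta)-z(\theta). \tag{4.1}$$

*They are rational if $Y,\mu,\varepsilon$ are. Moreover, on the unit sphere, the Hessian of $\Psi$ is positive definite in the directions normal to $z(\mathbb T^m)$.*

**Proof.** Write $\tilde\theta=\theta+\eta$. We have

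$$\langle z(\tilde\theta),z(\theta)\rangle=1-\tfrac\gamma2\,\eta\cdot\eta+O(|\eta|^4),\qquad\gamma=D(D+1)/3.$$

With $e_1$ the first basis vector, define

$$A=\varepsilon\gamma Y,\qquad C=\gamma\big((Y\cdot\nabla)Y+\tfrac14\nabla(Y\cdot Y)\big),\qquad B=\varepsilon\big(C-\tfrac12(C\cdot Y)e_1\big).$$

Since $Y_1=1$, we have $B+(B\cdot Y)e_1=\varepsilon C$. The kernel

$$T(\tilde\theta,\theta)=\langle z(\tilde\theta),z(\theta)\rangle+\sum_iA_i(\theta)\sin\eta_i+\sin\eta_1\sum_iB_i(\theta)\sin\eta_i$$

has degree at most $D$ in every variable. So it defines $M$ by $M(z(\tilde\theta),z(\theta))=T(\tilde\theta,\theta)$. Equation (4.1) is then equivalent to

$$dP(z(\theta))\,z(\tilde\theta)=\Gamma,\qquad\text{where }\ \Gamma=(1-\varepsilon Y(\theta)\cdot\partial_\theta)T, \tag{4.2}$$

the derivative being taken at fixed $\tilde\theta$. Expanding in $\eta$,

$$\begin{aligned}\Gamma&=1+\varepsilon A\cdot Y+\eta\cdot\big[A-\varepsilon\gamma Y-\varepsilon(Y\cdot\nabla)A+\varepsilon(B+(B\cdot Y)e_1)\big]+O(|\eta|^2)\\&=1+4\varphi+\eta\cdot\nabla\varphi+O(|\eta|^2),\end{aligned}$$

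where $\varphi=\varepsilon^2\gamma\,Y\cdot Y/4$.

The quartic $\frac14|x|^4+\mu\Psi+x_0^3\,x[\varphi]$ contributes

$$\langle z(\tilde\theta),z(\theta)\rangle+3\varphi(\theta)+\varphi(\theta+\eta)$$

to the left side of (4.2). Let $\Gamma_1$ be $\Gamma$ minus this contribution. Its coefficients are $O(\varepsilon)$ and it vanishes to second order at $\eta=0$. As a function of $(\theta,\eta)$, it has degree at most $4d$ in $\theta$ and at most $D$ in $\eta$.

Consider the functions

$$(e^{ik\cdot\eta}-1)(e^{il\cdot\eta}-1),\qquad k,l,k+l\in\mathcal I. \tag{4.3}$$

Modulo their span, $k\mapsto e^{ik\cdot\eta}-1$ is additive on $\mathcal I$. Their span therefore has codimension at most $m+1$ among the trigonometric polynomials with frequencies in $\mathcal I$. So it consists exactly of those vanishing to second order at $0$. It follows that $\Gamma_1$ is a linear combination of the functions (4.3) multiplied by $e^{ij\cdot\theta}$, with $j\in\mathcal I$.

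Such a product is precisely the contribution to (4.2) of the quartic $x_jx_{-k-l}\Phi_{kl}(x)$, because $\Phi_{kl}(z(\theta))=0$ and

$$d\Phi_{kl}(z(\theta))\,z(\tilde\theta)=e^{i(k+l)\cdot\theta}(e^{ik\cdot\eta}-1)(e^{il\cdot\eta}-1). \tag{4.4}$$

We expand $\Gamma_1$ in a fixed basis chosen among these products, and add the real part of the corresponding quartic. This gives $P$, with the stated size and rationality.

Finally, by (4.4) and the codimension just computed, the common kernel of the $d\Phi_{kl}(z(\theta))$ has dimension $m+1$. It is thus spanned by $z(\theta)$ and the tangent space of the torus, which proves the assertion on $\Psi$. ∎

**Lemma 4.** *Fix $\Lambda\ge1$ and $\mu>0$, and then a sufficiently small $\varepsilon$. The symmetric part of $M$ is positive definite, and*

$$\langle x,X(x)\rangle\le-\tfrac34|x|^4\qquad(x\in E). \tag{4.5}$$

*For every $C$ there is $C'$ with the following property. Let $0<r_0\le1/C'$, and let $x(t)$ be a Lipschitz curve with*

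$$|x(0)-r_0z(\theta^0)|\le Cr_0^2,\qquad|\dot x-X(x)|\le C|x|^{13/4}\quad\text{a.e.}$$

*Put $\sigma=\varepsilon\int_0^t|x|^2$ and $\delta=C'r_0^{1/4}$. Then $x/|x|$ stays within $\delta e^{-\Lambda\sigma}$ of $z(\theta(\sigma))$, where $\theta$ is a $\delta$-orbit from $\theta^0$. If the curve is defined for all $t\ge0$, then $x\to0$ and $\sigma\to\infty$.*

**Proof.** For $\varepsilon=0$ we have $\langle x,X\rangle=-|x|^4-4\mu\Psi$. The first two assertions follow by continuity.

Put $r=|x|$, $\omega=x/r$, and $\tau=\sigma/\varepsilon$, and let $X^{\top}$ be the part of $X$ tangent to the sphere. Then

$$\frac{d\log r}{d\tau}=\langle\omega,X(\omega)\rangle+O(r^{1/4}),\qquad\frac{d\omega}{d\tau}=X^\top(\omega)+O(r^{1/4}).$$

For small $r_0$ the first derivative is bounded and at most $-1/2$. Hence $r\le2r_0e^{-\tau/2}$ and $-\dot r\asymp r^3$, which also gives the last assertion.

By (4.1), $X^\top$ is tangent to $z(\mathbb T^m)$. So the function $J_\varepsilon=d\Psi\,X^\top$ vanishes to second order there, for every $\varepsilon$. The function $J_0$ is $-\mu$ times the squared spherical gradient of $\Psi$. By lemma 3, both $-J_0$ and $\Psi$ are comparable to the squared distance to the torus, in a fixed tubular neighborhood. Since $J_\varepsilon\to J_0$ in $C^2$, there is $\kappa\in(0,1/8]$, independent of small $\varepsilon$, such that $J_\varepsilon\le-4\kappa\Psi$ in this neighborhood. There,

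$$\frac{d\Psi}{d\tau}\le-4\kappa\Psi+O(\Psi^{1/2}r^{1/4})\le-3\kappa\Psi+O(r_0^{1/2}e^{-2\kappa\tau}).$$

Thus $\omega$ never leaves the neighborhood, and its distance to the torus is $O(r_0^{1/4}e^{-\kappa\tau})$. Let $z(\theta)$ be the nearest point of the torus. By (4.1),

$$d\theta/d\tau=\varepsilon Y(\theta)+O(r_0^{1/4}e^{-\kappa\tau}).$$

It suffices to take $\varepsilon\le\kappa/\Lambda$. ∎

## 5. Sequential iterations

Let $H$ be positive semidefinite with unit diagonal, and write $H=I-L-L^T$ with $L$ strictly lower triangular. We associate with it the symmetric network

$$W=g'(c)(I-H),\qquad b_i=c\sum_kw_{ik}-g(c). \tag{5.1}$$

It has the fixed point $s^*=(c,\dots,c)$. Put $u=s-s^*$, and mark the result of one sweep by a superscript $+$. For small $u$, applying $g$ to (2.1) gives

$$(I-L)(u^+-u)=-Hu-N(u^+),\qquad N(u)=\alpha u^2+\beta u^3+O(u^4), \tag{5.2}$$

where $N(u)=(g(c+u)-g(c))/g'(c)-u$. Here and below, powers and products of vectors in $\mathbb R^n$ are taken componentwise. Also,

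$$V(s^*+u)-V(s^*)=g'(c)\Big(\tfrac12u^THu+\tfrac\alpha3\sum_iu_i^3\Big)+O(|u|^4). \tag{5.3}$$

### 5.1 Choice of the connection matrix

**Lemma 5.** *Let $Z_1$ have independent columns, let $H_1$ be positive semidefinite with kernel $\operatorname{im}Z_1$, and let $M$ be a square matrix such that $M+M^T$ is a positive multiple of $Z_1^TZ_1$. There are a map $\iota$, which repeats every coordinate the same number of times, and a positive semidefinite $H$ with unit diagonal, such that, with $Z=\iota Z_1$,*

$$H\iota=\iota H_1,\qquad\ker H=\operatorname{im}Z,\qquad Z^T(I-L)Z=c_1M,\quad c_1>0.$$

*If the data are rational, so is $H$.*

**Proof.** For a symmetric $H$ and a matrix $Z$ with rows $\ell_i^T$, put

$$\mathcal S(H,Z)=\tfrac12\sum_{i>k}H_{ik}(\ell_i\ell_k^T-\ell_k\ell_i^T).$$

If $H$ has unit diagonal, then $I-L=\frac12(I+H+L^T-L)$. If also $HZ=0$, it follows that

$$Z^T(I-L)Z=\tfrac12Z^TZ+\mathcal S(H,Z). \tag{5.4}$$

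Scale $M$ so that $M+M^T=Z_1^TZ_1$. The rows of $Z_1$ span, so we can choose the off-diagonal entries of a symmetric matrix $\Theta$ to get $\mathcal S(H_1+\Theta,Z_1)=M-M^T$. We take its diagonal so large that $\Theta$ is positive definite. Put

$$Z_2=\begin{pmatrix}Z_1\\Z_1\end{pmatrix},\qquad H_2=\frac12\begin{pmatrix}H_1+\Theta&H_1-\Theta\\H_1-\Theta&H_1+\Theta\end{pmatrix}.$$

The matrix $H_2$ acts as $H_1$ on vectors $(w,w)$ and as $\Theta$ on vectors $(w,-w)$. Its off-diagonal block is symmetric and contributes nothing to $\mathcal S$. Hence $\mathcal S(H_2,Z_2)=M-M^T$.

Now replace each coordinate by $j$ consecutive copies, where $j>\max(1,\max_i(H_2)_{ii})$. Let $J$ be the $j\times j$ matrix with all entries $1/j$, and put

$$H=H_2\otimes J+\operatorname{diag}\Big(\frac{j-(H_2)_{ii}}{j-1}\Big)\otimes(I-J).$$

This matrix has unit diagonal, acts as $H_2$ on repeated vectors, and is positive definite on their orthogonal complement. Pairs of equal rows contribute nothing to $\mathcal S$, so $\mathcal S(H,Z)=j(M-M^T)$. Since $\frac12Z^TZ=j(M+M^T)$, expression (5.4) equals $2jM$. ∎

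We add to $x\in E$ a real variable $h$, which will report halting, and write $\xi=(x,h)$. Let $H^\dagger$ denote the pseudo-inverse of $H$.

**Lemma 6.** *Assume (2.3). Let $M$ have positive definite symmetric part, and let $P$ and $R$ be a quartic and a cubic form on $E$. There are a positive semidefinite $H$ with unit diagonal, an injective $Z$ with $\operatorname{im}Z=\ker H$, and $c_1,c_2,c_3>0$ such that, with $q(\xi)=(Z\xi)^2$,*

$$Z^T(I-L)Z=c_1\begin{pmatrix}M&0\\0&1\end{pmatrix}, \tag{5.5}$$

$$\alpha\sum_i(Z\xi)_i^3=c_2h^3, \tag{5.6}$$

$$\tfrac\beta4\,q^Tq-\tfrac{\alpha^2}2\,q^TH^\dagger q=c_3\big(P(x)-hR(x)\big). \tag{5.7}$$

*If $M,P,R,\alpha,\beta$ are rational, so are $H$ and $Z$.*

**Proof.** We list the rows of $Z_1$ as linear forms in $\xi$. Take the single form $\operatorname{sign}(\alpha)h$ and the pairs $\pm\xi_i$ and $\pm(\xi_i+\xi_k)$. Add further pairs $\pm\ell$ until the sum of all the squares is a multiple of $M(x,x)+h^2$. This is possible because, for a large multiple, what remains to be added is positive definite. It can be done rationally, by diagonalizing over $\mathbb Q$ and noting that $(i/k)\ell^2$ is the sum of the squares of $2ik$ pairs $\pm\ell/(2k)$. The cubes cancel in pairs, so (5.6) holds for $Z_1$.

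Let $\mathbf m$ be the vector of quadratic monomials in $\xi$, and write $(Z_1\xi)^2=A\mathbf m$. The paired rows of $A$ already have full column rank. On each pair, a vector of $\operatorname{im}A$ has equal entries and a vector of $\operatorname{im}Z_1$ has opposite entries. Therefore $\Pi A$ is injective, where $\Pi$ is the orthogonal projection onto $(\operatorname{im}Z_1)^\perp$.

Write $P-hR=\mathbf m^TC\mathbf m$ with $C$ symmetric. For small rational $c_0>0$, the matrix

$$C'=\frac2{\alpha^2}\Big(\frac\beta4A^TA-c_0C\Big)$$

is positive definite. Choose a positive definite form on $(\operatorname{im}Z_1)^\perp$ whose pullback by $\Pi A$ is $C'$, and extend it by zero on $\operatorname{im}Z_1$. Let $H_1$ be the pseudo-inverse of its matrix. Then (5.7) holds for $(H_1,Z_1)$, with constant $c_0$.

Lemma 5 now gives (5.5). Since $H^\dagger\iota=\iota H_1^\dagger$, the repetition only multiplies the left sides of (5.6) and (5.7) by a positive integer. ∎

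### 5.2 Dynamics near the fixed point

Let $M,P,X$ be as in lemma 4, so that $X=-M^{-1}\nabla P$ in coordinates. Take the network given by lemma 6 and (5.1). Put

$$B=(I-L)^{-1},\qquad G=I-BH,\qquad\Sigma=\{v:Z^T(I-L)v=0\}=B(\operatorname{im}H).$$

By (5.5), every $u$ has a unique decomposition $u=Z\xi+v$ with $v\in\Sigma$. If $\Pi_\Sigma$ is the corresponding projection, (5.2) becomes

$$Z^T(I-L)Z\,(\xi^+-\xi)=-Z^TN(u^+),\qquad v^+=Gv-\Pi_\Sigma BN(u^+). \tag{5.8}$$

On $\Sigma$ we use the norm $\|v\|=(v^THv)^{1/2}$. Expanding the square gives the classical Gauss–Seidel identity (see [10])

$$\|Gv\|^2=\|v\|^2-|BHv|^2.$$

So $G$ has norm $\vartheta<1$ on $\Sigma$.

Polarization of (5.6) gives

$$\alpha Z^T\big((Z\xi)(Z\xi')\big)=(0,c_2hh'). \tag{5.9}$$

In particular $q(x,0)\in\operatorname{im}H$. We may thus define a quadratic map $v_2:E\to\Sigma$ by $Hv_2(x)=-\alpha q(x,0)$. With $r=|x|$, let

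$$\Omega=\{u:\ 0<r\le r_1,\ \ |h|\le2r^{5/4},\ \ \|v-v_2(x)\|\le Kr^{9/4}\}.$$

**Lemma 7.** *There are $K,r_1,\kappa_1,\kappa_2,\kappa_3>0$ such that, for $u\in\Omega$, the last inequality defining $\Omega$ also holds for $u^+$, and*

$$x^+-x=\kappa_1X(x)+O(r^{13/4}), \tag{5.10}$$

$$h^+-h=\kappa_1R(x)-\kappa_2h^2+O(r^{13/4}), \tag{5.11}$$

$$V(s^*+u)-V(s^*)=\kappa_3h^3+O(r^4). \tag{5.12}$$

*Moreover $r-r^+\asymp r^3$ on $\Omega$, and $s^*$ is an isolated fixed point.*

**Proof.** We require $Kr_1^{1/4}\le1$, so that the constants in this paragraph do not depend on $K$. We have $v=O(r^2)$ and $u^+=O(r)$, hence $u^+-u=O(r^2)$ by (5.2). Therefore

$$N(u^+)=\alpha q(x,0)+O(r^{9/4}),\qquad v_2(x^+)-v_2(x)=O(r^3).$$

Since $Bq(x,0)\in\Sigma$ and $Gv_2=v_2+\alpha Bq(x,0)$, equation (5.8) yields

$$\|v^+-v_2(x^+)\|\le\vartheta Kr^{9/4}+O(r^{9/4}).$$

This is at most $K(r^+)^{9/4}$ if $K$ is large and then $r_1$ is small. We fix such a $K$.

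Now $Hv+N(u^+)=O(r^{9/4})$, so $u^+-u=O(r^{9/4})$ and $N(u^+)=N(u)+O(r^{13/4})$. With $\xi^0=(x,0)$, it follows that

$$N(u^+)=\alpha q(\xi)+2\alpha(Z\xi^0)\,v_2(x)+\beta(Z\xi^0)^3+O(r^{13/4}).$$

The vector $v_2(x)$ differs from $-\alpha H^\dagger q(\xi^0)$ by an element of $\operatorname{im}Z$. By (5.9), this difference contributes nothing after multiplication by $Z^T$. Thus

$$Z^TN(u^+)=(0,c_2h^2)+Z^T\big[\beta(Z\xi^0)^3-2\alpha^2(Z\xi^0)\big(H^\dagger q(\xi^0)\big)\big]+O(r^{13/4}).$$

The middle term is the gradient at $\xi^0$ of the left side of (5.7), so it equals $c_3(\nabla P(x),-R(x))$. Equations (5.5) and (5.8) now give (5.10) and (5.11), with $\kappa_1=c_3/c_1$ and $\kappa_2=c_2/c_1$.

Equation (5.12) follows from (5.3), (5.6), and $v=O(r^2)$. The estimate of $r-r^+$ follows from (5.10) and (4.5), after decreasing $r_1$.

Finally, let $u\ne0$ be a small fixed point, so that $Hv=-N(u)$. Then $v=O(|\xi|^2)$. The equation $Z^TN(u)=0$ and (5.9) give $h^2=O(|\xi|^3)$, so $r>0$ and $h=O(r^{3/2})$. Hence $H(v-v_2(x))=O(r^{5/2})$ and $u\in\Omega$. This contradicts $r^+<r$. ∎

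**Remark 1.** Suppose instead that $\alpha=0$, and that $Z^T(I-L)Z=c_1M$ and $\frac\beta4\sum_i(Zx)_i^4=c_3P(x)$, with no variable $h$. The same proof, with $v_2=0$, gives (5.10) and the invariance of $\Omega$.

## 6. Universality

**Theorem 1.** *Let $f$ be admissible, for instance any nondecreasing $C^4$ function that is not affine. For every recursively enumerable set $S\subset\mathbb N$ there are a symmetric network with local function $f$, a fixed point $s^*$, a number $\rho>0$, and balls $\mathcal B_\nu$ of radius $2^{-O(\nu+1)}$, given by the explicit formula (6.1), such that every sequential trajectory starting in $\mathcal B_\nu$ has the following properties.*

1. *If $\nu\notin S$, then $|s(t)-s^*|\le\rho/4$ for all $t$, and $s(t)\to s^*$.*
2. *If $\nu\in S$, then $|s(t)-s^*|>\rho$ for all large $t$.*

*The weights are rational if $g'(c)$, $\alpha$, and $\beta$ are.*

**Proof.** Apply lemma 2 to a machine that halts exactly on $S$. Apply lemmas 3 and 4 with rational $\mu$ and $\varepsilon$, and take the network of section 5.2 with

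$$R(x)=x_0^2\,x[\chi].$$

Choose a rational $\rho$ such that, on the closed ball of radius $\rho$ about $s^*$, the function $V$ is continuous and $s^*$ is the only fixed point. For a large integer $C_0$, put

$$\varrho_\nu=2^{-C_0(\nu+1)},\qquad x^\nu=\varrho_\nu z(\theta^\nu),$$

$$\mathcal B_\nu=\big\{s:\ |s-s^*-Z(x^\nu,0)-v_2(x^\nu)|<\varrho_\nu^3\big\}. \tag{6.1}$$

By (3.3), this encoding does not require running the machine. All smallness conditions below are met, uniformly in $\nu$, by increasing $C_0$.

*Tracking the machine.* Take a trajectory from $\mathcal B_\nu$. Initially $x-x^\nu$, $h$, and $v-v_2(x)$ are $O(\varrho_\nu^3)$. Let $t_1\le\infty$ be the first time at which $|h|>r^{5/4}$. Before $t_1$, one sweep changes $h$ by $O(r^{5/2})$ and decreases $r$ by an amount of order $r^3$. By lemma 7, the trajectory lies in $\Omega$ up to and including time $t_1$.

Interpolate $x(t)$ linearly and multiply time by $\kappa_1$. By (5.10), the resulting curve satisfies the hypotheses of lemma 4, with $\delta=C'\varrho_\nu^{1/4}\le\delta_1e^{-\nu}$. So, up to time $t_1$,

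$$R(x)=r^3\big(\chi(\theta(\sigma))+O(\delta)\big), \tag{6.2}$$

where $\theta$ is an orbit to which lemma 2 applies.

*An exit can only occur with $h<0$.* Let $t<t_1$. If $h\le r^{5/4}/2$, then $h^+\le(r^+)^{5/4}$, by the size of the steps. If $r^{5/4}/2<h\le r^{5/4}$, then (5.11) gives $h^+\le h-\kappa_2r^{5/2}/8$, whereas $r^{5/4}$ decreases only by $O(r^{13/4})$. Again $h^+\le(r^+)^{5/4}$.

*Case 1: $\nu\notin S$.* By (6.2) we have $R\ge r^3/8$. We show that the inequality $h\ge-r^2$, which holds initially, is preserved. If $h\ge r^2$, then $h^+\ge0$. If $|h|\le r^2$, then $h^+-h\ge\kappa_1r^3/16$, whereas $-r^2$ increases only by $O(r^4)$. Hence $t_1=\infty$. So $r$ decreases to $0$, and $u=O(r)$ gives the first assertion.

*Case 2: $\nu\in S$.* Suppose $t_1=\infty$. Then $r\to0$, $h\to0$, and $\sigma\to\infty$. By (6.2), eventually $R\le-r^3/8$, and so

$$h-h^+\ge\kappa_1r^3/16\ge\kappa_4(r-r^+)$$

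for some $\kappa_4>0$. Summing from a large $t$ to infinity gives $h\ge\kappa_4r$, which contradicts $|h|\le r^{5/4}$.

Thus $t_1$ is finite, and $h<-r^{5/4}$ at that time. By (5.12),

$$V(s(t_1))-V(s^*)\le-\kappa_3r^{15/4}+O(r^4)<0.$$

The compact set $\{s:|s-s^*|\le\rho,\ V(s)\le V(s(t_1))\}$ therefore contains no fixed point. On it, $V$ is bounded below and each sweep lowers $V$ by at least a fixed positive amount. Since $V$ never increases, the trajectory visits this set only finitely often. This proves the second assertion. ∎

For $f=\tanh$, every trajectory converges. Indeed, after one sweep it stays in a compact set on which $V$ is analytic. A sweep lowers $V$ by at least $|s^+-s|^2/2$, and $|\nabla V(s^+)|=O(|s^+-s|)$. These conditions imply convergence [1]. The *transient length at accuracy $\epsilon$*,

$$\mathcal L_\epsilon(s(0))=\min\{t:\ |s(t')-s(t)|\le\epsilon\text{ for all }t'\ge t\},$$

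is therefore always finite.

**Corollary 1.** *There are one symmetric network with $f=\tanh$, rational weights, and thresholds in $\mathbb Q-\frac12\ln3$, and one number $\rho>0$, such that, for rational initial states:*

1. *it is undecidable whether the trajectory converges to $(\frac12,\dots,\frac12)$;*
2. *no algorithm computes the limit to within $\rho/3$;*
3. *no computable function of the initial state bounds $\mathcal L_{\rho/4}$.*

**Proof.** Take $c=1/2$ and an undecidable recursively enumerable $S$. By (3.3) and (6.1), a rational point of $\mathcal B_\nu$ can be computed from $\nu$. This gives the first two assertions.

If we could compute a time $t\ge\mathcal L_{\rho/4}$, we could compute $s(t)$ to any accuracy. Its distance to $s^*$ is at most $\rho/4$ if $\nu\notin S$, and greater than $\rho/2$ if $\nu\in S$. This would decide $S$. ∎

**Remark 2.** If $f$ is the inverse of $s+s^2+s^3$ and $c=0$, then $V$ is a rational polynomial of degree four. The limit of exact cyclic coordinate minimization is thus uncomputable for one fixed quartic polynomial.

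In the experiments of [6], the output of a network is read from the signs of its elements. With that convention, neither thresholds nor a second fixed point are needed.

**Theorem 2.** *For every recursively enumerable $S$ there is a symmetric network with $f=\tanh$, rational weights, and zero thresholds, whose energy is strictly convex and all of whose trajectories converge to $0$, with the following property. There are an element $i$ and explicit balls $\mathcal B_\nu$ such that, for every trajectory from $\mathcal B_\nu$, we have $s_i(t)>0$ for all $t$ if $\nu\notin S$, and $s_i(t)<0$ for all large $t$ if $\nu\in S$.*

**Proof.** Take $c=0$, so that $g'(c)=1$, $\alpha=0$, and $\beta=1/3$. Let $Y$ and $\chi$ come from lemma 2. Let $\mathcal C$ be the convex cone generated by the pairs $(\ell^2,\ell^4)$, where $\ell$ is a rational linear form on $E$.

The mean of $(\ell^2,\ell^4)$ over a standard Gaussian form $\ell$ is $(|x|^2,3|x|^4)$. This point is interior to $\mathcal C$. Otherwise, some nonzero linear functional would be nonnegative on $\mathcal C$ and nonpositive at the mean. It would then vanish at $(\ell^2,\ell^4)$ for every real $\ell$, and so would be zero, by homogeneity and polarization.

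For small rational $\mu$ and $\varepsilon$ in lemmas 3 and 4, the pair $(M(x,x),12P)$ is therefore a rational interior point of $\mathcal C$. Hence it is a positive rational combination of generators, one of which may be taken with $\ell=x[\chi]$. Clear denominators, and let $Z_1$ have these forms as rows, with the resulting multiplicities. Let $H_1$ be the orthogonal projection onto $(\operatorname{im}Z_1)^\perp$. Lemma 5 and (5.1) give a network to which remark 1 applies.

Define $\mathcal B_\nu$ by (6.1), without $h$ and $v_2$. Let $i$ be an element whose row in $Z$ is $x[\chi]$. Lemma 4 gives, for all $t$,

$$s_i=x[\chi]+O(r^{9/4})=r\big(\chi(\theta(\sigma))+O(\delta)\big).$$

The assertion on signs follows from lemma 2.

Finally, $\nabla V(s)=Hs+\operatorname{artanh}s-s$ is strictly monotone, because $H$ is positive semidefinite. So $V$ is strictly convex and $0$ is the only fixed point. ∎

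The construction also describes which motions a transient can contain.

**Theorem 3.** *Let $f$ be admissible and let $Y$ be any trigonometric polynomial field on $\mathbb T^m$. There are a symmetric network, a fixed point $s^*$, and a linear map $A:\mathbb R^n\to\mathbb C^m$ with the following property. For all $\theta^0$ and $\epsilon>0$, every trajectory from some nonempty open set converges to $s^*$ and satisfies*

$$\big|\arg A(s(t)-s^*)-\bar\theta(\sigma_t)\big|\le\epsilon e^{-\sigma_t}\qquad(t\ge0).$$

*Here the argument is taken componentwise, $\bar\theta$ is an exact orbit of $Y$ starting within $\epsilon$ of $\theta^0$, and $\sigma_t$ increases from $0$ to infinity with steps tending to zero. Both $\bar\theta$ and $\sigma_t$ depend on the trajectory.*

**Proof.** Adjoin a coordinate of speed 1 to $Y$. Let $\Lambda_0$ be a Lipschitz constant of the resulting field and $\phi_\sigma$ its flow. Carry out the construction with $\Lambda=2\Lambda_0+1$ and $\chi=1$, starting near $r_0z(\theta^0)$ with $r_0$ small. Let $A$ extract the coordinates $x_{e_j}$ that correspond to the original angles.

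Case 1 in the proof of theorem 1 shows that the trajectory converges to $s^*$, and that $x/|x|$ follows a $\delta$-orbit $\theta$ as in lemma 4, with $\delta$ as small as we wish. The curve $\phi_{-\sigma}(\theta(\sigma))$ has speed at most $\delta e^{-(\Lambda_0+1)\sigma}$. It therefore has a limit $\bar\theta(0)$ within $2\delta$ of $\theta^0$, and

$$|\theta(\sigma)-\phi_\sigma(\bar\theta(0))|\le\delta e^{-\sigma}.$$

The steps of $\sigma_t$ are $O(r^2)$, which ends the proof. ∎

## 7. Conclusion

The Lyapunov function of [6] excludes cycles from the sequential iteration, and for the standard sigmoid it forces convergence. It does not make the limit or the transient length computable. A single symmetric network can run an arbitrary computation while its energy decreases, and among smooth nondecreasing local functions only the affine ones are excepted from this result.

The networks are large, and our simulation of $j$ steps of a counter machine on input $\nu$ uses $2^{O(\nu+j)}$ sweeps. It tolerates errors in the initial state, but it relies on exact weights and noiseless updates. It also relies on the antisymmetric term in (5.4). That term vanishes for two layers updated alternately, so our theorems make no claim about the folded auto-associators of [6] or about the parallel iteration.
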